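# SCRAMBLED UNIONS OF MIXED-RADIX NETS: EQUAL-WEIGHT QUADRATURE FOR EVERY SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

*Abstract:* For smooth integrands on the $s$-dimensional cube, Yue (1999) bounded the variance over a union of two scrambled nets by $O(n^{-3+\alpha}(\log n)^{(s-1)1_{\alpha<1}})$, where $\alpha\in[0,1]$ measures the imbalance between the two nets. This paper removes the loss $n^\alpha$. For every $n$ we construct an unbiased, equally weighted, non-extensible rule with exactly $n$ points. It is a union of $O(\log n)$ scrambled mixed-radix nets, each rescaled to a box. Its variance is $O(n^{-3}(\log n)^{s-1})$ under a generalized Lipschitz condition. If all mixed derivatives of order at most $k$ in each variable are $\beta$-Hölder, an interlaced version has variance $O(n^{-2k-1-2\beta/s})$, which is the minimax order over all randomized methods. We also show that Yue's order cannot be improved by scrambling any point set in a single fixed base. With $K$ fixed prime bases on the whole cube, the best exponent valid for all $n$ and all generalized Lipschitz integrands is $3-1/K$, up to an arbitrarily small $\varepsilon$. The constants depend on the dimension.

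*Key words and phrases:* Digit interlacing, integration, mixed radix, quasi-Monte Carlo, scrambling.

## 1. Introduction

Let $I=\int_{[0,1]^s}f(\boldsymbol x)d\boldsymbol x$, where $f$ is square integrable with variance $\sigma^2$. We study estimates $\hat I_n=n^{-1}\sum_{i=1}^nf(\boldsymbol x_i)$ in which the points are random, the weights are equal, and $n$ is a prescribed positive integer.

Independent uniform points give variance $\sigma^2/n$ whatever $n$ may be. The scrambled nets of Owen (1995, 1997a,b, 2008) give $O(n^{-3}(\log n)^{s-1})$ for smooth $f$, but they require $n=\lambda b^m$ with $1\le\lambda<b$. Yue (1999, Theorem 4) treated unions of two nets, with $n=\lambda_0b^{m_0}+\lambda_1b^{m_1}$ and $m_1\le m_0$. When $(1-\alpha)m_0-m_1$ stays bounded, the result is
$$\operatorname{Var}(\hat I_n)=O\big(n^{-3+\alpha}(\log n)^{(s-1)1_{\alpha<1}}\big).\tag{1.1}$$

Initial segments of scrambled sequences were then studied by Yue and Mao (1999) and Hickernell and Yue (2000). For smooth $f$, Gerber (2015) obtained variance $O(n^{-2})$ for all $n$. No equally weighted rule that uses the first $n$ points of one sequence can do better for all $n$ (Owen (2016)); see Matiukha, Ding and Hickernell (2026) for the corresponding loss with lattice sequences. Hickernell, Kritzer, Kuo and Nuyens (2012) recover higher orders for all $n$ by giving up equal weights. The interlaced scrambled nets of Dick (2011) have higher order and equal weights, but need $n=b^m$. Truncating and stretching a net, as in Chen and Skriganov (2002), gives small discrepancy for every $n$, but such discrepancy bounds do not go below order $1/n$.

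It is therefore natural to ask whether a union of scrambled nets, chosen for the given $n$, can avoid the loss in (1.1) while keeping equal weights. We show that it can. There are three ingredients. First, merging the digits of two Faure nets in suitable proportions gives a net of any size $p^aq^c$, with quality independent of $a$ and $c$. Second, every $n$ is a sum of $O(\log n)$ such sizes, all comparable. Third, placing the nets in disjoint, nearly cubical boxes repays the cost of splitting the sample. To our knowledge, the resulting orders have not been obtained before for equal weights and arbitrary $n$.

Section 2 sets up scrambling in a variable radix. Section 3 constructs the rule and compares it with simple Monte Carlo. Section 4 contains the main results, both valid for all $n$. The variance is $O(n^{-3}(\log n)^{s-1})$ for generalized Lipschitz integrands (Theorem 2). With interlacing of sufficiently high order it has the minimax order for integrands with Hölder mixed derivatives (Theorem 3). In particular, if all mixed derivatives of order at most one in each variable are $\beta$-Hölder, (1.1) is replaced by $O(n^{-3-2\beta/s})$. Section 5 shows that some departure from ordinary scrambled unions is necessary: (1.1) is sharp in one base, and $K$ prime bases lead to the exponent $3-1/K$. An example is given in Section 6 and a discussion in Section 7.

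## 2. Preliminaries

Write $\boldsymbol x=(x^1,\dots,x^s)$ and $L=1+\log n$. The letters $C$ and $c$ denote positive constants. They may depend on fixed parameters, such as the dimension, the bases and the smoothness indices, but not on $n$ or $f$.

For $\ell\in\{0,1,\dots\}^S$, let $|\ell|=\sum_e\ell_e$ and $u=u(\ell)=\{e:\ell_e>0\}$, and let $\mathbf 1_u$ be the indicator vector of $u$. Inequalities between vectors are componentwise.

### 2.1. Nets and scrambling in a variable radix

A *radix* is a sequence of integers $b_h\ge2$, $h\ge1$. Put $B_0=1$ and $B_h=b_1\cdots b_h$. Let $\Omega$ be the space of digit strings $(y_h)_{h\ge1}$, $0\le y_h<b_h$, with independent uniform digits as its probability measure. If all $b_h=b$, we identify a number in $[0,1)$ with its base $b$ expansion.

An *$\ell$-cell* of $\Omega^S$ is obtained by prescribing the first $\ell_e$ digits of string $e$, for each $e$. There are $V_\ell=\prod_eB_{\ell_e}$ such cells. A finite family of points is *$\ell$-balanced* if they all contain equally many points. A $(t,m,S)$-net in base $b$ consists of $b^m$ points that are $\ell$-balanced whenever $|\ell|\le m-t$. A $(t,S)$-sequence is one whose successive blocks of length $b^m$ are such nets for every $m\ge t$. For each prime $b\ge S$ and each $m\ge0$, Faure (1982) constructs a $(0,m,S)$-net. In every base, $(t,S)$-sequences exist for some $t$ (Niederreiter (1992)).

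To *scramble* a family, take independent uniform permutations of $\{0,\dots,b_h-1\}$, one for each coordinate $e$, position $h$ and prefix of length $h-1$. Apply to each digit the permutation belonging to its original prefix. This is the scheme of Owen (1995), with the radix allowed to depend on the position. Every scrambled point is uniform on $\Omega^S$.

### 2.2. Haar-like decomposition of the variance

Let $E^e_h$ average over the digits of string $e$ after position $h$, and put $E^e_{-1}=0$. The operators $\Delta_\ell=\prod_e(E^e_{\ell_e}-E^e_{\ell_e-1})$ are mutually orthogonal projections that sum to the identity on $\mathcal L^2(\Omega^S)$. For a function $g$ in this space, write $\sigma_\ell^2=\|\Delta_\ell g\|_2^2$.

The next lemma is the formula of Owen (1997a), adapted to a variable radix. Owen and Pan (2024) give a version in which the base varies with the coordinate.

**Lemma 1.** *Let $\boldsymbol y_1,\dots,\boldsymbol y_N$ be the scrambled version of $N$ points. Let $\chi^e_{ii'}(h)$ indicate that points $i$ and $i'$ share their first $h$ digits in coordinate $e$. Then*
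$$\operatorname{Var}\sum_{i=1}^Ng(\boldsymbol y_i)=\sum_{\ell\ne0}G_\ell\sigma_\ell^2,\qquad
G_\ell=\sum_{i,i'}\prod_{e\in u}\frac{b_{\ell_e}\chi^e_{ii'}(\ell_e)-\chi^e_{ii'}(\ell_e-1)}{b_{\ell_e}-1}.\tag{2.1}$$

**Proof.** Suppose that two strings have a common prefix of length exactly $z$. Given the scrambled first string, the scrambled second string is uniform among those whose common prefix with it has length exactly $z$. The associated conditional expectation operator is $(b_{z+1}E_z-E_{z+1})/(b_{z+1}-1)$. On the range of $E_h-E_{h-1}$ it multiplies by $1$ if $h\le z$, by $-1/(b_h-1)$ if $h=z+1$, and by $0$ otherwise. For identical strings the operator is the identity. Since coordinates are scrambled independently, the multipliers on the range of $\Delta_\ell$ form the product in (2.1). Summing the covariances over $i,i'$ gives the result. ∎

Taking $g$ in the range of $\Delta_\ell$ shows that $G_\ell\ge0$. Let $N_F$ count the points in a cell $F$, and put $A_\ell=V_\ell\sum_FN_F^2$, the sum being over $\ell$-cells. Expanding the product in (2.1) gives
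$$G_\ell=\frac{D_\ell}{\prod_{e\in u}(B_{\ell_e}-B_{\ell_e-1})},\qquad D_\ell=\sum_{u'\subseteq u}(-1)^{|u'|}A_{\ell-\mathbf 1_{u'}}.\tag{2.2}$$
Hence $D_\ell\ge0$, and by telescoping,
$$\sum_{0\ne\ell'\le\ell}D_{\ell'}=A_\ell-N^2=V_\ell\sum_F(N_F-N/V_\ell)^2.\tag{2.3}$$

**Lemma 2.** *Let $\ell\ne0$. If the points are $\ell$-balanced, then $G_\ell=0$. If each $(\ell-\mathbf 1_u)$-cell contains at most $\Gamma$ points, then $G_\ell\le\Gamma N$.*

**Proof.** The first statement follows from (2.3). For the second, each factor in (2.1) is at most $\chi^e_{ii'}(\ell_e-1)$ in absolute value. ∎

## 3. Variance over a Union of Mixed-Radix Nets

Fix an integer $d\ge1$, called the interlacing order. Put $S=ds$ and fix primes $q>p\ge S$.

### 3.1. Nets with two prime factors

Let $N=p_1^{a_1}p_2^{a_2}$, where $\{p_1,p_2\}=\{p,q\}$ and the labels are chosen so that $a_1\le a_2$. Put $m=a_1+a_2$ and $\rho=a_1/m\le1/2$, with $\rho=0$ if $m=0$. Define the radix
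$$b_h=\begin{cases}p_1,&\lfloor h\rho\rfloor>\lfloor(h-1)\rho\rfloor,\\ p_2,&\text{otherwise.}\end{cases}$$
Exactly $\lfloor h\rho\rfloor$ of its first $h$ terms equal $p_1$. The mean base $\bar b=p_1^\rho p_2^{1-\rho}$ therefore satisfies
$$2\le\bar b\le q,\qquad N=B_m=\bar b^m,\qquad B_{h-1}\ge q^{-2}\bar b^h.\tag{3.1}$$

Take a $(0,a_1,S)$-net in base $p_1$ and a $(0,a_2,S)$-net in base $p_2$. From each pair of points, one from each net, form a point of $\Omega^S$ as follows. In every coordinate, the positions with $b_h=p_1$ receive the successive digits of the first point, and the other positions receive those of the second. Call the resulting family of $N$ points $P_N$.

For $a_1=a_2$ this is the familiar product giving a net in base $p_1p_2$ (see Niederreiter (1992)). What is needed here is a bound that is uniform in both exponents.

**Lemma 3.** *For the scrambled version of $P_N$ and any $g\in\mathcal L^2(\Omega^S)$,*
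$$\operatorname{Var}\sum_{i=1}^Ng(\boldsymbol y_i)\le q^{4S}N\sum_{\ell\ne0,\ |\ell|>m-2S}\sigma_\ell^2.\tag{3.2}$$

**Proof.** An $\ell$-cell prescribes $c_1=\sum_e\lfloor\ell_e\rho\rfloor$ leading digits of a point of the first net, and $c_2=|\ell|-c_1$ leading digits of a point of the second. Its number of points is the product of the two corresponding counts. Moreover,
$$\rho|\ell|-S\le c_1\le\rho|\ell|,\qquad(1-\rho)|\ell|\le c_2\le(1-\rho)|\ell|+S.$$

If $|\ell|\le m-2S$, then $c_1\le a_1$ and $c_2\le a_2-2S(1-\rho)+S\le a_2$. Every $\ell$-cell then contains $p_1^{a_1-c_1}p_2^{a_2-c_2}$ points, so $G_\ell=0$.

If $|\ell|\ge m-3S$, then $a_1-c_1\le3S\rho+S$ and $a_2-c_2\le3S(1-\rho)$. Every $\ell$-cell then contains at most
$$p_1^{\max(a_1-c_1,0)}\,p_2^{\max(a_2-c_2,0)}\le q^{4S}$$
points. This bound applies to $\ell-\mathbf 1_u$ whenever $|\ell|>m-2S$. Lemmas 1 and 2 now give (3.2). ∎

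### 3.2. Dividing the sample and the cube

Sums of integers with two prime factors were studied by Blecksmith, McCallum and Selfridge (1998). Van Doorn and Everts (2025) write every $n$ as a sum of distinct, comparable numbers $2^aq^c$. We may repeat summands, and then a short argument works for any two primes.

**Lemma 4.** *Every $n\ge1$ can be written as $N_1+\cdots+N_T$, where each $N_\tau$ has no prime factor other than $p$ and $q$, and $\max N_\tau\le q\min N_\tau$. Here $T\le CL$, and $T\to\infty$ as $n\to\infty$.*

**Proof.** Let $J\ge0$ be the largest integer with $pqJp^J\le n$. For $0\le i\le J$, let $W_i$ be the least number of the form $p^iq^a$, $a\ge0$, that is at least $p^J$. Then $p^J\le W_i<qp^J$ and $W_J=p^J$.

Since $W_i/p^i$ is invertible modulo $p$, we can choose $\lambda_0,\dots,\lambda_{J-1}\in\{0,\dots,p-1\}$ successively so that $p^{i+1}$ divides $n-\sum_{h\le i}\lambda_hW_h$. Also $\sum_{i<J}\lambda_iW_i\le pqJp^J\le n$. The remainder is thus $\lambda_JW_J$ with an integer $\lambda_J\ge0$.

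List each $W_i$ exactly $\lambda_i$ times. The number of terms satisfies
$$pJ\le n/(qp^J)\le T\le n/p^J<p^2q(J+1).$$
Finally, $J\le\log_pn$, and $J\to\infty$ with $n$. ∎

**Lemma 5.** *The cube can be divided into axis-parallel boxes $R_1,\dots,R_T$ of volumes $N_\tau/n$, each with ratio of longest to shortest side at most $2q+1$.*

**Proof.** Start by assigning all $T$ indices to the cube. If a box has $z\ge2$ indices, split them into groups of $\lfloor z/2\rfloor$ and $\lceil z/2\rceil$. Cut a longest side in proportion to the two totals of the $N_\tau$. These totals have ratio at most $2q$, so each part keeps at least the fraction $1/(2q+1)$ of that side. The bound on side ratios is thus inherited. Continue until every box has one index. ∎

If $w_\tau\le1$ is the longest side of $R_\tau$, the two lemmas give
$$\frac n{qT}\le N_\tau\le\frac{qn}T,\qquad w_\tau^s\le(2q+1)^s\frac{N_\tau}n,\qquad T\le CL.\tag{3.3}$$

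### 3.3. The quadrature rule

Index the $S$ strings by pairs $e=(j,i)$ with $1\le j\le s$ and $1\le i\le d$. Following the digit interlacing of Dick (2011), define $\xi:\Omega^S\to[0,1]^s$ by
$$\xi^j(\boldsymbol y)=\sum_{h\ge1}\sum_{i=1}^dy_h^{(j,i)}B_{h-1}^{-d}\,b_h^{-i}.\tag{3.4}$$
This is an expansion in the radix obtained by repeating each $b_h$ exactly $d$ times. Hence $\xi$ carries the uniform distribution to the uniform distribution. For $d=1$ it is the ordinary mixed-radix expansion.

Scramble $P_{N_1},\dots,P_{N_T}$ independently, each in its own radix, to obtain points $\boldsymbol y_{\tau i}$. Let $\phi_\tau$ be the corresponding map $\xi$, followed by the coordinatewise affine map of the cube onto $R_\tau$. Our rule is
$$\hat I_n^{(d)}=\frac1n\sum_{\tau=1}^T\sum_{i=1}^{N_\tau}f(\phi_\tau(\boldsymbol y_{\tau i})).\tag{3.5}$$

**Theorem 1.** *For every $n\ge1$ and $f\in\mathcal L^2[0,1]^s$, the estimate (3.5) is unbiased and has variance at most $q^{4S}\sigma^2/n$. Moreover, $n\operatorname{Var}(\hat I_n^{(d)})\to0$.*

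**Proof.** The $N_\tau$ points in $R_\tau$ are each uniform on that box, whose volume is $N_\tau/n$. This gives unbiasedness. Let $\bar f_n$ equal the average of $f$ on each box. Applying Lemma 3 to each $f\circ\phi_\tau$ yields
$$\operatorname{Var}(\hat I_n^{(d)})\le q^{4S}n^{-1}\|f-\bar f_n\|_2^2\le q^{4S}\sigma^2/n.$$
The diameters of the boxes tend to zero because $T\to\infty$. So $\|f-\bar f_n\|_2\to0$ for continuous $f$, and by density for all $f\in\mathcal L^2$. ∎

## 4. The Order of the Variance at Every Sample Size

Let $\nabla_{j,z}$ be the forward difference in $x^j$ with step $z$, of either sign. Iterated differences are considered only when all of their nodes lie in $[0,1]^s$. As in Dick (2011), we control the variance components through such differences.

**Lemma 6.** *In any radix, let $g=f\circ\phi$, where $\phi$ is (3.4) followed by rescaling to a box in the cube with longest side $w$. For $\ell\ne0$,*
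$$\sigma_\ell\le\sup\Big|\prod_{e=(j,i)\in u}\nabla_{j,z_e}f(\boldsymbol x)\Big|,$$
*where the supremum is over $\boldsymbol x$ and steps $|z_e|\le wB_{\ell_e-1}^{-d}$.*

**Proof.** Let $H^e_h$ average over the single digit $y^e_h$. Then $E^e_h-E^e_{h-1}=E^e_h(\mathrm{Id}-H^e_h)$ for $h\ge1$. So $\Delta_\ell g$ is a conditional expectation of $\prod_{e\in u}(\mathrm{Id}-H^e_{\ell_e})g$.

Replacing the digit $y^{(j,i)}_h$ moves $\phi(\boldsymbol y)$ in direction $j$ by at most $wB_{h-1}^{-d}$. By (3.4), the displacements due to different digits add. The last product is therefore an average of the stated differences, up to sign. All their nodes are values of $\phi$. ∎

### 4.1. Generalized Lipschitz integrands

Following Yue and Mao (1999), assume that there is a finite $\Lambda$ such that
$$\Big|\prod_{j\in u}\nabla_{j,z_j}f(\boldsymbol x)\Big|\le\Lambda\prod_{j\in u}|z_j|\qquad\text{for all nonempty }u\subseteq\{1,\dots,s\}.\tag{4.1}$$
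For $s=1$ this is the Lipschitz condition. In general it holds whenever the mixed derivatives of order at most one in each variable are continuous on the closed cube.

**Theorem 2.** *Suppose that $f$ satisfies (4.1). Then for every $n\ge1$,*
$$\operatorname{Var}(\hat I_n^{(1)})\le C\Lambda^2n^{-3}(1+\log n)^{s-1}.$$

**Proof.** Consider one box, and drop the index $\tau$. Lemma 6 and (3.1) give $\sigma_\ell\le C\Lambda w^{|u|}\bar b^{-|\ell|}$. There are at most $z^{\nu-1}$ vectors $\ell$ with $|\ell|=z$ and a given support of size $\nu$. Since $m\le\log_2n$, Lemma 3 bounds the variance of the sum over this box by
$$C\Lambda^2N^{-1}\sum_{\nu=1}^sw^{2\nu}L^{\nu-1}.$$
By (3.3), $N^{-1}\le qT/n$ and $w\le CT^{-1/s}$. Adding the $T$ independent contributions gives
$$\operatorname{Var}(\hat I_n^{(1)})\le\frac{C\Lambda^2}{n^3}\sum_{\nu=1}^sT^{2-2\nu/s}L^{\nu-1}\le\frac{C\Lambda^2}{n^3}\sum_{\nu=1}^sL^{1+\nu(1-2/s)}.$$
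For $s\ge2$ the last exponent is largest at $\nu=s$, where it equals $s-1$. For $s=1$ it is $0$. ∎

### 4.2. Integrands with Hölder mixed derivatives

Let $k\ge0$ be an integer and let $0<\beta\le1$. Suppose that $\partial^\mu f$ exists and is continuous on $[0,1]^s$ for all $\mu\in\{0,\dots,k\}^s$. Let $\|f\|_{k,\beta}$ be the least number such that, for all these $\mu$ and all $\boldsymbol x,\boldsymbol x'$,
$$|\partial^\mu f(\boldsymbol x)|\le\|f\|_{k,\beta},\qquad|\partial^\mu f(\boldsymbol x)-\partial^\mu f(\boldsymbol x')|\le\|f\|_{k,\beta}\,\|\boldsymbol x-\boldsymbol x'\|^\beta.\tag{4.2}$$
For $k=1$ this is the Hölder condition of Owen (1997b) and Yue (1999), imposed here on the lower mixed derivatives as well as the highest one. No periodicity is assumed.

**Theorem 3.** *Put $r=k+\beta/s$ and let $d>r$. If $\|f\|_{k,\beta}<\infty$, then for every $n\ge1$,*
$$\operatorname{Var}(\hat I_n^{(d)})\le C\|f\|_{k,\beta}^2\,n^{-2r-1}.\tag{4.3}$$
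*Conversely, any randomized method using at most $n$ function values has mean square error at least $cn^{-2r-1}$ for some $f$ with $\|f\|_{k,\beta}\le1$.*

**Proof.** Normalize $\|f\|_{k,\beta}=1$ and consider one box. Note that $d\ge k+1$. For each $j$, arrange the $d$ entries of $\ell$ belonging to direction $j$ as $\ell_{j1}\ge\cdots\ge\ell_{jd}$. Put
$$\ell^*=\max_j\ell_{j,k+1},\qquad\Phi(\ell)=d\sum_{j=1}^s\sum_{i\le k}\ell_{ji}+d\beta\ell^*.$$

In Lemma 6 each positive entry $\ell_e$ contributes one difference, with step at most $Cw\bar b^{-d\ell_e}$. Write the differences belonging to entries $\ell_{ji}$ with $i\le k$ as integrals of derivatives. If $\ell^*>0$, apply the Hölder bound to a difference belonging to an entry $\ell_{j,k+1}=\ell^*$. Each remaining difference costs at most a factor $2$. If $\ell^*=0$, no difference remains and we use the first bound in (4.2). Since $w\le1$, we obtain
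$$\sigma_\ell\le C\bar b^{-\Phi(\ell)}\ \text{ for all }\ell\neq0,\qquad\sigma_\ell\le Cw^{sr}\bar b^{-\Phi(\ell)}\ \text{ if all }\ell_e>0,\tag{4.4}$$
where we used $ks+\beta=sr$.

Comparing coefficients verifies the identity
$$\Phi(\ell)-r|\ell|=\sum_{j=1}^s\Big[(d-r)\sum_{i\le k}(\ell_{ji}-\ell_{j,k+1})+r\sum_{i>k+1}(\ell_{j,k+1}-\ell_{ji})+\frac{d\beta}s(\ell^*-\ell_{j,k+1})\Big].$$
All terms on the right are nonnegative. Put $2\delta=\min(d-r,\,r,\,d\beta/s)>0$. Then each entry of $\ell$ is within $(\Phi(\ell)-r|\ell|)/(2\delta)$ of $\ell^*$. Thus, with $\omega(\ell)=\max_e\ell_e-\min_e\ell_e$,
$$\Phi(\ell)\ge r|\ell|+\delta\,\omega(\ell).$$
If some entry vanishes, then $\omega(\ell)\ge|\ell|/S$. Both cases of (4.4) therefore give
$$\sigma_\ell^2\le C\,\bar b^{-2r|\ell|}\,2^{-\delta\omega(\ell)}\big(w^{2sr}+\bar b^{-\delta|\ell|/S}\big).$$

Each entry of $\ell$ lies within $\omega(\ell)$ of $|\ell|/S$. So at most $(2\omega+1)^S$ vectors have given values of $|\ell|$ and $\omega$. The sum of $2^{-\delta\omega(\ell)}$ over any level $|\ell|=z$ is therefore bounded independently of $z$. By Lemma 3 and $N=\bar b^m$, the variance of the sum over the box is at most
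$$CN^{1-2r}\big(w^{2sr}+N^{-\delta/S}\big).$$
By (3.3), $w^{2sr}\le C(N/n)^{2r}$. Also $N\ge cn/L$, so $N^{-\delta/S}\le CL^{-2r}\le C(N/n)^{2r}$. The box thus contributes at most $CNn^{-2r}$. Summing over boxes and dividing by $n^2$ proves (4.3).

The converse is the classical argument of Bakhvalov (1959). Let $\nu=\lceil(2n)^{1/s}\rceil$, and let $\varphi$ be a smooth function with positive integral and compact support in $(0,1)^s$. With independent random signs $\epsilon_{\boldsymbol z}$, set
$$f(\boldsymbol x)=c\,\nu^{-sr}\sum_{\boldsymbol z\in\{0,\dots,\nu-1\}^s}\epsilon_{\boldsymbol z}\varphi(\nu\boldsymbol x-\boldsymbol z).$$
The derivatives in (4.2) are $O(c\nu^{-\beta})$ and have Lipschitz constants $O(c\nu^{1-\beta})$. So $\|f\|_{k,\beta}\le1$ for small $c$. Any $n$ evaluations, even adaptive ones, leave at least $\nu^s/2$ signs unobserved. The conditional variance of $I$ is then at least $c\nu^{s-2sr-2s}\ge cn^{-2r-1}$. Some choice of signs has mean square error at least this large. ∎

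**Remark 1.** The rule depends on the smoothness only through $d$. One choice of $d$ is optimal simultaneously for all $(k,\beta)$ with $k+\beta/s<d$. For $k=1$, the order $n^{-3-2\beta/s}$ is attained with $d=2$, except that we take $d=3$ when $s=\beta=1$. For $k=0$, $\beta=1$ and $s\ge2$, the choice $d=1$ gives $n^{-1-2/s}$ for ordinary Lipschitz integrands, a class proposed for study at the end of Yue (1999).

## 5. Unions in Finitely Many Fixed Bases

An *ordinary scrambled union* is formed by dividing any $n$ points of $[0,1)^s$ into any number of groups. The groups are scrambled independently on the whole cube, each in a constant base, and $\hat I_n$ is the average over all points. One group corresponds to simultaneous scrambling in the sense of Yue (1999), and two groups to independent scrambling.

Let $v_b(n)$ be the largest $v$ such that $b^v$ divides $n$. Put
$$f_0(\boldsymbol x)=\prod_{j=1}^sx^j,\qquad\psi_b(v)=b^{-v}(v+1)^{s-1}.$$
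Note that $\psi_b(v')\ge c\psi_b(v)$ when $v'\le v$.

### 5.1. One base

**Theorem 4.** *Let $b\ge2$. For the integrand $f_0$, every ordinary scrambled union of $n$ points in base $b$ satisfies*
$$\operatorname{Var}(\hat I_n)\ge c\,n^{-2}\psi_b(v_b(n)),$$
*where $c>0$ depends only on $b$ and $s$.*

**Proof.** Some group has a size $N$ with $v=v_b(N)\le v_b(n)$. By independence it suffices to show that the sum over this group has variance at least $c\psi_b(v)$.

For the function $x$ on $[0,1)$, the squared norm of the component at level $0$ is $1/4$. At level $h\ge1$ it is $(b^2-1)b^{-2h}/12$. Hence $\sigma_\ell^2\ge4^{-s}b^{-2|\ell|}$ for $f_0$. By (2.1)–(2.3), the variance of the sum is at least
$$4^{-s}\sum_{\ell\ne0}b^{-3|\ell|}D_\ell=4^{-s}(1-b^{-3})^s\sum_\ell b^{-3|\ell|}(A_\ell-N^2).$$
If $|\ell|=v+1$, then $N/V_\ell$ is at distance at least $1/b$ from every integer. So (2.3) gives $A_\ell-N^2\ge b^{2v}$. There are $\binom{v+s}{s-1}$ such vectors, and together they contribute at least $c\psi_b(v)$. ∎

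**Remark 2.** For $n=\lambda_0b^{m_0}+\lambda_1b^{m_1}$ as in (1.1), $v_b(n)$ is $m_1$ or $m_1+1$. Theorem 4 then matches (1.1), including the logarithm. The loss cannot be removed by a better choice of points in base $b$.

### 5.2. Several bases

Let $\pi_1,\dots,\pi_K$ be distinct primes, $K\ge2$. For an integer $x\ne0$, let $[x]$ be the largest divisor of $|x|$ coprime to all of them. We use the following consequence of the subspace theorem (Evertse (1984, Corollary 1)).

*For fixed $\nu\ge2$ and $0<\eta<1$, only finitely many integer tuples $(x_1,\dots,x_\nu)$ with greatest common divisor $1$, sum zero and no vanishing nonempty proper subsum satisfy $\prod_i[x_i]\le(\max_i|x_i|)^{1-\eta}$.*

For $M\ge1$, let $W_i$ now denote the least power of $\pi_i$ that is at least $M$.

**Lemma 7.** *For every $\varepsilon>0$ there is a $C_\varepsilon$, independent of $M$, such that each integer $n\ge C_\varepsilon M^{K/(K-1)+\varepsilon}$ is a nonnegative integer combination of $W_1,\dots,W_K$.*

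**Proof.** The lattice $\mathcal Z=\{\boldsymbol z\in\mathbb Z^K:\sum z_iW_i=0\}$ has rank $K-1$. As the $W_i$ are coprime, its covolume is $(\sum W_i^2)^{1/2}\le CM$.

Let $0\ne\boldsymbol z\in\mathcal Z$. Choose a minimal nonempty subset $U$ of its support with $\sum_{i\in U}z_iW_i=0$. Then $|U|\ge2$. Let $\gamma$ be the greatest common divisor of these terms, and put $x_i=z_iW_i/\gamma$ and $H=\max_{i\in U}|z_i|$.

We claim that $\gamma\prod_U[x_i]$ divides $\prod_U|z_i|$. For a prime other than the $\pi_j$, this is immediate from $\gamma x_i=z_iW_i$. For $\pi_j$, choose $i\in U$ with $i\ne j$; the power of $\pi_j$ in $\gamma$ must divide $z_i$.

Evertse's result, with its finitely many exceptions absorbed in the constant, now gives
$$H^K\ge\gamma\prod_U[x_i]\ge c_\eta\gamma(HM/\gamma)^{1-\eta}\ge c_\eta(HM)^{1-\eta}.$$
Thus every nonzero vector of $\mathcal Z$ has length at least $c_\eta M^{(1-\eta)/(K-1+\eta)}$. By Minkowski's second theorem, for small enough $\eta$ the last successive minimum is at most $C_\varepsilon M^{1/(K-1)+\varepsilon}$. The same bound, with another constant, holds for the covering radius.

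The integer solutions of $\sum z_iW_i=n$ form a coset of $\mathcal Z$. One of them lies within the covering radius of the real solution $z_i=n/(KW_i)$. For $n$ as stated, its entries are nonnegative. ∎

**Theorem 5.** *Fix a $(t,s)$-sequence in each of $K\ge2$ distinct prime bases $\pi_1,\dots,\pi_K$.*

*(a) Let $\varepsilon>0$. For every $n$ there is a decomposition $n=n_1+\cdots+n_K$ such that the union of the first $n_i$ points of the independently scrambled sequences satisfies*
$$\operatorname{Var}(\hat I_n)\le C_\varepsilon\Lambda^2n^{-3+1/K+\varepsilon}$$
*for all $f$ obeying (4.1). For $K=2$ the bound can be taken as $C\Lambda^2n^{-5/2}L^{s-1}$.*

*(b) For every $\eta>0$ there is a $c_\eta>0$ with the following property. For all large $X$, and all but at most $\eta X$ of the integers $n\le X$, every ordinary scrambled union of $n$ points in these bases has variance at least $c_\eta X^{-3+1/K}(\log X)^{s-1}$ for $f_0$.*

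**Proof.** (a) In a constant base $b$, Lemma 6 gives $\sigma_\ell\le C\Lambda b^{-|\ell|}$. For a $(t,m,s)$-net, Lemma 2 gives $G_\ell=0$ if $|\ell|\le m-t$, and $G_\ell\le b^{t+s+m}$ otherwise. The sum over the scrambled net therefore has variance at most $C\Lambda^2\psi_b(m)$. The same bound is trivial for blocks of length $b^m$ with $m<t$.

If $b^v$ divides $N$, the first $N$ points split into such blocks with $m\ge v$, fewer than $b$ of each length. As in Gerber (2015), add standard deviations. Since $\sum_{m\ge v}\psi_b(m)^{1/2}\le C\psi_b(v)^{1/2}$, the sum over the $N$ points has variance at most $C\Lambda^2\psi_b(v)$.

Consequently, if each $W_i$ divides $n_i$, then $\operatorname{Var}(\hat I_n)\le C\Lambda^2n^{-2}M^{-1}L^{s-1}$. We may assume that $\varepsilon$ is small and $n$ is large. Lemma 7 then allows $M=n^{1-1/K-\varepsilon/2}$. For $K=2$, every $n\ge W_1W_2$ is a nonnegative combination of $W_1$ and $W_2$, so we may take $M=(n/(\pi_1\pi_2))^{1/2}$.

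(b) Take $M=\theta X^{1-1/K}$ with $(2/\theta)^K\le\eta$. For large $X$, at most $(X/M+1)^K\le\eta X$ integers $n\le X$ are nonnegative combinations of the $W_i$. For any other $n$, some group scrambled in a base $\pi_i$ has a size not divisible by $W_i$. By Theorem 4, the sum over that group has variance at least $cM^{-1}(\log M)^{s-1}$. Divide by $n^2\le X^2$. ∎

**Remark 3.** Part (a) uses only standard scrambled sequences. A sequence in base $2$ together with one in base $3$ already improves the all-$n$ order from $n^{-2}$ to $n^{-5/2}(\log n)^{s-1}$. For $K\ge3$ the constant supplied by our proof is ineffective. Theorems 1–4 do not use the subspace theorem.

## 6. An Illustrative Example

Take $s=2$, $d=1$, $p=2$, $q=3$ and $f(\boldsymbol x)=x^1+x^2$. Each coordinate of $P_N$ has one point in each of $N$ equal intervals, because the first $m$ digits comprise exactly $a_1$ digits of the first net and $a_2$ of the second. A box with sides $w,w'$ therefore contributes variance $(w^2+w'^2)/(12N)$ to the sum in (3.5). Since $ww'=N/n$ and the side ratio is at most $7$,
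$$\frac{T}{6n^3}\le\operatorname{Var}(\hat I_n^{(1)})\le\frac{25\,T}{42\,n^3}.$$
The proof of Lemma 4 shows that $T$ has exact order $\log n$. So the order in Theorem 2 is attained here.

For comparison, consider any ordinary scrambled union in base $2$ with $n$ odd. Some group has odd size. For that group $G_{(1,0)}\ge1$ and $G_{(0,1)}\ge1$, and the corresponding $\sigma_\ell^2$ are both $1/16$. The variance is thus at least $1/(8n^2)$.

For $n=2^{10}+1$, Lemma 4 gives $1025=81+48+28\cdot32$, so $T=30$. For $n=2^{20}+1$ it uses $J=13$, so $T\le128$. The resulting bounds on $n^3\operatorname{Var}$ are as follows.

| $n$ | Any ordinary union in base 2 | Rule (3.5) |
|---|---|---|
| $2^{10}+1$ | $\ge128$ | $\le18$ |
| $2^{20}+1$ | $\ge131072$ | $\le77$ |

## 7. Discussion

The loss in (1.1) comes from the divisibility of $n$ by the scrambling base. It is not forced by equal weights. On the whole cube, $K$ fixed prime bases reduce its worst exponent to $1/K+\varepsilon$, and the rule (3.5) removes it.

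The construction has limitations. The points must be generated for the given $n$, and this cannot be avoided. For a single sequence of uniform points, $f(\boldsymbol x_{n+1})=(n+1)\hat I_{n+1}-n\hat I_n$, so variance $o(n^{-2})$ at all $n$ would force $\sigma=0$. Our constants grow quickly with $s$, and no attempt was made to optimize them. When $n$ can be chosen freely, a single net may well have a smaller constant, as it does in Section 6.

Two questions remain. One is whether the factor $q^{4S}$ in Theorem 1 can be replaced by an absolute constant, as for scrambled $(0,m,s)$-nets, while keeping the orders of Section 4. The other is whether equal weights can achieve variance $O(n^{-3})$ for every $n$ under (4.1) alone when $s\ge2$.
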